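\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb}
\usepackage[fleqn]{amsmath}
\usepackage[margin=0.9in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \hfill$\square$\bigskip}

\newcommand{\Tm}{|T|_{(1)}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmax}{\bar{\rho}}
\newcommand{\rmin}{\underline{\rho}}

\begin{document}

\title{Exactly Similar Tests for Mediation with\\ Correlated Normal Statistics at Small Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the likelihood ratio (LR) test for mediation can be enlarged to an exactly similar test when the $t$-statistics are correlated and the level is small. We test $H_0:\mu_1\cdots\mu_K=0$ from a normal vector with a known nonsingular correlation matrix. For $K=2$, a nonrandomized similar critical region containing the LR region exists for every correlation and every level $\alpha<1/8$. For general $K$ it exists below a level that depends on the correlation matrix, and for $K\geq3$ this dependence cannot be removed. At these levels the region can be kept at a positive distance from the null hypothesis if and only if no correlation is zero. Unbiasedness behaves in the opposite way: if any correlation is nonzero, no unbiased test is everywhere as powerful as the LR test. We determine the unavoidable bias as $\alpha\to0$. Among level $\alpha$ tests that are everywhere as powerful as the LR test, the largest minimum power is asymptotic to $\alpha(1+\rho)^{-(1+\rho)/2}(1-\rho)^{-(1-\rho)/2}$, with $\rho$ the largest absolute correlation. Exactly similar tests attain this bound.
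\end{abstract}

\section{Introduction}

This paper determines how far the conservativeness of the standard test for mediation can be removed, without losing power anywhere, when the statistics involved are dependent. An effect passes through a chain of $K$ links only if all coefficients $\theta_1,\dots,\theta_K$ in the chain are nonzero. The hypothesis of no mediation is therefore
\begin{equation}
H_0:\theta_1\theta_2\cdots\theta_K=0. \label{eq:H0}
\end{equation}
The likelihood ratio (LR) test, or joint significance test, rejects when all $K$ ordinary $t$-statistics are significant. It is valid whatever their correlation. Its null rejection probability (NRP), however, is far below the level $\alpha$ when two coefficients are small, and so is its power at nearby alternatives. A \emph{similar} test has NRP equal to $\alpha$ throughout $H_0$. We ask whether points can be added to the LR critical region until it is similar.

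For two independent normal statistics the answer is known. \citet{VG} prove that a similar region with a weakly increasing boundary exists precisely when $1/\alpha$ is an integer, and that it is unique. At the 5\% level it rejects when both statistics are below $0.0627$ in absolute value. They regard it as one of the ``Emperor's new tests'' of \citet{PW} and recommend a numerically optimized, nearly similar test instead. \citet{MC} derive the same exact test and note that it is unbiased, so that it maximizes minimum power. They also prove that no similar critical region is bounded away from $H_0$. \citet{HVV} give a further derivation and trace the construction to \citet{Lehmann} and \citet{NS}.

These constructions rest on independence, which is special to the recursive model with uncorrelated disturbances. It can fail when the mediator is instrumented. It also fails when (\ref{eq:H0}) is used to show that a treatment affects each of several outcomes, or that a finding replicates in overlapping samples. For the related one-sided problem, \citet{Berger} and \citet{LB} enlarge the LR region under correlation, but their tests are not similar. The methods of \citet{Wijsman} and \citet{Linnik} give similar tests for polynomial restrictions by perturbing the constant test, with no guarantee relative to the LR test. \citet{BN} study the limits on inference near the singular point and construct valid minimum distance intervals. We know of no earlier exactly similar test that dominates the LR test for correlated statistics.

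We make three contributions, all for normal statistics with a known nonsingular correlation matrix.

\begin{enumerate}
\item \emph{Exact tests exist.} For $K=2$, Theorem \ref{th:two} gives a nonrandomized similar critical region containing the LR region for every correlation and every $\alpha<1/8$. This covers the 1\%, 5\% and 10\% levels. Theorem \ref{th:main} does the same for every $K$ and every correlation matrix when $\alpha$ is small enough. For $K\geq3$ the range of levels must depend on the matrix (Theorem \ref{th:level}).

\item \emph{Rejection next to the null is forced only by zero correlation.} The regions in Theorems \ref{th:two} and \ref{th:main} are bounded away from $H_0$ when no correlation is zero. If one correlation is zero, no similar test has this property.

\item \emph{Correlation makes some bias unavoidable.} Unless all correlations vanish, no unbiased test is everywhere as powerful as the LR test (Theorem \ref{th:bias}). As $\alpha\to0$, the best minimum power of a level $\alpha$ test that is everywhere as powerful as the LR test is $(\gamma(\rmax)+o(1))\alpha$. Here $\rmax$ is the largest absolute correlation and
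\begin{equation}
\gamma(\rho)=(1+\rho)^{-(1+\rho)/2}(1-\rho)^{-(1-\rho)/2}. \label{eq:gamma}
\end{equation}
The similar tests of Theorem \ref{th:main} attain this value. For the LR test the corresponding constant is $0$.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
$\rho$ & 0 & 0.1 & 0.3 & 0.5 & 0.7 & 0.9 & $\to1$\\ \hline
$\gamma(\rho)$ & 1 & 0.995 & 0.955 & 0.877 & 0.763 & 0.610 & $\to0.5$
\end{tabular}
\caption{Best minimum power, as a fraction of $\alpha$ when $\alpha\to0$, among level $\alpha$ tests that are everywhere as powerful as the LR test.}
\end{table}

Section \ref{sec:theory} states similarity as a condition on $K$ families of lines and treats $K=2$. Section \ref{sec:higher} gives the general construction and Section \ref{sec:power} the power bound. The longer proofs are in the appendices.

\section{Theory}\label{sec:theory}

Let $T=(T_1,\dots,T_K)'$, $K\geq2$, be the vector of standardized estimators and $\mu$ the vector of standardized coefficients, so that $H_0$ reads $\mu_1\cdots\mu_K=0$. The following is maintained throughout.

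\begin{assumption}
$T\sim N(\mu,R)$, where $R=(\rho_{ij})$ is a known nonsingular correlation matrix.
\end{assumption}

Write $\rmax=\max_{i\neq j}|\rho_{ij}|<1$, $\rmin=\min_{i\neq j}|\rho_{ij}|$ and $\Tm=\min_i|T_i|$. Let $Z$ denote a standard normal variable, $\phi$ its density and $Q(t)=P[Z>t]$. For $0<\alpha<1$ define $z$ by $2Q(z)=\alpha$. The LR critical region is $CR_{LR}=\{\Tm>z\}$, with indicator $\one_{LR}$.

\begin{definition}
A test is a measurable function $\psi$ of $T$ with values in $[0,1]$, and $\pi_\psi(\mu)=E_\mu\psi$. It has \emph{level} $\alpha$ if $\pi_\psi\leq\alpha$ on $H_0$, and is \emph{similar} if $\pi_\psi=\alpha$ on $H_0$. A level $\alpha$ test is \emph{unbiased} if $\pi_\psi\geq\alpha$ off $H_0$. It \emph{dominates} the LR test if $\pi_\psi(\mu)\geq P_\mu[CR_{LR}]$ off $H_0$.
\end{definition}

Since $H_0$ has no interior and $\pi_\psi$ is continuous, the last two inequalities then hold for all $\mu$.

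It is convenient to write $T_i=n_i'W$, where $W\sim N(\xi,I_K)$ and $n_1,\dots,n_K$ are unit vectors with $n_i'n_j=\rho_{ij}$. Then $\mu_i=n_i'\xi$, and the null set is the union of the hyperplanes $S_i=n_i^\perp$. An \emph{$i$-line} is a set $\{a+tn_i:t\in\mathbb{R}\}$ with base point $a\in S_i$. Along it
\begin{equation}
T_i=t,\qquad T_j=n_j'a+\rho_{ij}t. \label{eq:line}
\end{equation}
For bounded $f$ let $E_if(a)=\int f(a+tn_i)\phi(t)\,dt$ be its average over that line. Identities and bounds for functions are understood almost everywhere.

\begin{lemma}\label{lem:similar}
A test $\psi$ is similar if and only if $E_i\psi=\alpha$ for $i=1,\dots,K$. If $\rmin=0$, no similar test vanishes on $\{\Tm\leq\delta\}$ for any $\delta>0$.
\end{lemma}

\begin{proof}
If $\xi\in S_i$, the base point $A$ of the $i$-line through $W$ is normal on $S_i$ with mean $\xi$, and is independent of $T_i\sim N(0,1)$. The NRP is the expectation of $E_i\psi(A)$, and completeness gives the first claim. If $\rho_{ij}=0$, then $T_j$ is constant on $i$-lines. A test vanishing on $\{|T_j|\leq\delta\}$ thus has $E_i\psi=0$ on a set of positive measure.
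\end{proof}

For $K=2$ the second claim is Theorem 3 of \citet{MC}.

\subsection{Problems with the LR Test}

On each $i$-line the LR test falls short of similarity by the \emph{deficit}
\begin{equation}
D_i=\alpha-E_i\one_{LR}=E_i\one\{|T_i|>z,\ \Tm\leq z\}\in[0,\alpha]. \label{eq:deficit}
\end{equation}
By Lemma \ref{lem:similar} we need a function $x$ with
\begin{equation}
0\leq x\leq1-\one_{LR},\qquad E_ix=D_i,\quad i=1,\dots,K. \label{eq:fill}
\end{equation}
The test is then $\one_{LR}+x$. For two independent statistics the deficit is $\alpha$ on lines that meet the square $[-z,z]^2$ and $0$ on all others. The problem is confined to that square, and for $\alpha\leq1/2$ a constant solves it. With any nonzero correlation the deficit is positive on every line and tends to zero at a Gaussian rate. Mass added on one line counts on a line of every other family as well, and must not exceed the deficit there. For $K\geq3$ the conditions in (\ref{eq:fill}) also overlap, because any two families of lines sweep out a common family of planes.

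\subsection{Critical Regions}

It is enough to find a randomized solution. The next lemma, proved in Appendix \ref{app:pure}, adds uniform control of power to a result of \citet{GKRS} on sets with given marginals.

\begin{lemma}\label{lem:pure}
For every test $\psi$ and $\epsilon>0$ there is a measurable set $CR$ with $\{\psi=1\}\subseteq CR\subseteq\{\psi>0\}$, with $E_i\one_{CR}=E_i\psi$ for all $i$, and with $\sup_\mu|P_\mu[CR]-\pi_\psi(\mu)|\leq\epsilon$.
\end{lemma}

For a single mediator there is one range of levels that works for all correlations.

\begin{theorem}\label{th:two}
Let $K=2$ and $0<\alpha<1/8$. Put $\delta=(1-8\alpha)|\rho_{12}|/11$. There is a critical region $CR$ such that $P_\mu[CR]=\alpha$ whenever $\mu_1\mu_2=0$, and
\[
CR_{LR}\subseteq CR\subseteq\{\Tm>\delta\}.
\]
\end{theorem}

The proof in Appendix \ref{app:two} treats (\ref{eq:fill}) as a transportation problem with a capacity constraint. The LR test is not similar, so $CR\setminus CR_{LR}$ has positive measure and the new test is strictly more powerful at every alternative. The condition that $1/\alpha$ be an integer does not appear because we do not require a monotone boundary.

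\section{Similar Test Construction in Higher Dimensions}\label{sec:higher}

The next theorem is our main result. It holds in any dimension and includes a guarantee on power, which is new for $K=2$ as well.

\begin{theorem}\label{th:main}
Fix $K\geq2$, $R$ and $\epsilon>0$. There exist $\alpha_0>0$ and $\delta\geq0$, with $\delta>0$ if $\rmin>0$, such that for every $0<\alpha\leq\alpha_0$ some critical region $CR$ satisfies:
\begin{enumerate}
\item[(i)] $P_\mu[CR]=\alpha$ whenever $\mu_1\cdots\mu_K=0$;
\item[(ii)] $CR_{LR}\subseteq CR\subseteq\{\Tm>\delta\}$;
\item[(iii)] $P_\mu[CR]\geq(\gamma(\rmax)-\epsilon)\alpha$ for all $\mu\in\mathbb{R}^K$.
\end{enumerate}
\end{theorem}

The construction, given in full in Appendix \ref{app:main}, has three steps.

\begin{enumerate}
\item At each sample point find the index $N$ of the smallest absolute statistic. Reject with probability close to $D_*$, defined as the deficit of the $N$-line through the point. This solves (\ref{eq:fill}) with a small \emph{relative} error on every line.
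\item On lines where the LR test rejects more in one tail than in the other, move part of the added mass towards the weaker tail. This gives (iii).
\item Remove the remaining error by a convergent series of corrections, and apply Lemma \ref{lem:pure}.
\end{enumerate}

Step 3 is where near similarity becomes exact similarity. A correction must be small compared with the mass already added, even where that mass is minute. Measure the error of a bounded function $f$ by the smallest constant $\|f\|_D\in[0,\infty]$ such that $|E_if|\leq\|f\|_DD_i$ for all $i$.

\begin{lemma}\label{lem:correct}
There are constants $C_1$ and $\delta_1\in[0,1)$, depending only on $R$ and with $\delta_1>0$ if $\rmin>0$, such that the following holds for all small $\alpha$. For every bounded $f$ with $\|f\|_D<\infty$ there is a function $c$ with
\[
E_ic=E_if\ \text{ for all }i,\qquad |c|\leq C_1\|f\|_D\,D_*\,\one\{\delta_1<\Tm\leq1\}.
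\]
\end{lemma}

With three or more links there is no counterpart of the universal range of levels in Theorem \ref{th:two}.

\begin{theorem}\label{th:level}
Let $K\geq3$ and fix $0<\alpha<1$. If all $\rho_{ij}$ are close enough to $1$, no similar test equals $1$ on $CR_{LR}$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of such tests $\psi$ along which every $n_j$ tends to the first unit vector $e_1$. Then $\one_{LR}\to\one\{|W_1|>z\}$. Since $\psi\geq\one_{LR}$ and $\psi$ has mean $\alpha$ at $\xi=0$, it has the same limit in mean. Its power function therefore converges locally uniformly, together with all derivatives.

For each member of the sequence choose a unit vector $v\perp e_1$ such that the line $\xi=v+te_1$ meets $S_1,S_2,S_3$ at three distinct values of $t$. These values tend to $0$ and the power equals $\alpha$ at each. By Rolle's theorem the limit $Q(z-t)+Q(z+t)$ has second derivative $0$ at $t=0$. But that derivative is $2z\phi(z)>0$.
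\end{proof}

\section{Power Bound}\label{sec:power}

By continuity no level $\alpha$ test has minimum power above $\alpha$, and unbiased tests attain that value. When $R=I_K$ and $\alpha\leq1/2$, this is compatible with dominating the LR test. The function
\[
\psi=\alpha+(1-\alpha)^{1-K}\prod_{i=1}^K\left(\one\{|T_i|>z\}-\alpha\right)
\]
equals $1$ on $CR_{LR}$ and lies in $[0,2\alpha]$ elsewhere. Its factors are independent with nonnegative means, and the $i$th mean vanishes when $\mu_i=0$. So $\psi$ is similar and unbiased. No other correlation matrix allows this.

\begin{theorem}\label{th:bias}
Let $K\geq2$.
\begin{enumerate}
\item[(a)] If $R\neq I_K$ and $0<\alpha<1$, no unbiased level $\alpha$ test dominates the LR test.
\item[(b)] Let $\Psi_\alpha$ be the class of level $\alpha$ tests that dominate the LR test. For every fixed $R$,
\[
\lim_{\alpha\to0}\ \frac1\alpha\sup_{\psi\in\Psi_\alpha}\ \inf_\mu\pi_\psi(\mu)=\gamma(\rmax).
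\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bias}. Tests in $\Psi_\alpha$ may be randomized, need not be similar, and need not reject on all of $CR_{LR}$. Comparison with Theorem \ref{th:main} shows that, to first order, exact similarity costs nothing in minimum power.

The constant has a geometric origin. Put $\kappa=(1-\rmax)/(1+\rmax)$. There are $i$-lines on which the LR test spends $\alpha/2$ in one tail, at $T_i\approx-z$, and almost nothing in the other. On the worst of these lines, the other $\alpha/2$ cannot be placed much beyond $T_i=\kappa z$. Past that point another null hyperplane is closer, and the test would exceed its level there. A shift of $\lambda/z$ along the line multiplies the two masses by about $e^{-\lambda}$ and $e^{\kappa\lambda}$. For $0<k\leq1$, differentiation gives
\begin{equation}
\Lambda(k):=\min_{\lambda\geq0}\frac{e^{-\lambda}+e^{k\lambda}}{2}=\frac{1+k}{2}\,k^{-k/(1+k)},\qquad\Lambda(\kappa)=\gamma(\rmax). \label{eq:Lambda}
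\end{equation}

\section{Conclusion}

For normal statistics with known nonsingular correlation, the LR test of no mediation can be enlarged to an exactly similar test. This holds at all levels below $1/8$ for one mediator and at sufficiently small levels for longer chains. Independence turns out to be exceptional in two ways. It is the only case in which an unbiased test can dominate the LR test, and it is zero correlation that forces a similar test to reject arbitrarily close to $H_0$. As $\alpha\to0$, the minimum power that can be secured is given by (\ref{eq:gamma}) and always exceeds half the level.

These are results on existence and optimality, and we do not propose the regions for routine use. We prove no regularity of their boundaries and no nesting across levels, and we do not treat estimated $R$. The margin $\delta$ is small, so the tests meet only the sharpest of the objections of \citet{PW}. We have not evaluated $\alpha_0$ and do not claim that $1/8$ is the best bound.

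\begin{appendices}

\section{Proof of Lemma \ref{lem:pure}}\label{app:pure}

Choose $M$ with $P_\xi[|W-\xi|>M]\leq\epsilon/2$. Partition $\mathbb{R}^K$ into countably many cubes $G$ such that
\[
(M+\sup\nolimits_{w\in G}|w|)\operatorname{diam}G\leq\log(1+\epsilon/2).
\]
Fix a cube and let $G_0=G\cap\{0<\psi<1\}$. The functions $g$ with $0\leq g\leq\one_{G_0}$ and $E_ig=E_i(\psi\one_{G_0})$ for all $i$ form a nonempty, convex, weak$^*$ compact set. By the Krein--Milman theorem it has an extreme point $g$.

Suppose that $\eta\leq g\leq1-\eta$ on a set $G_1$ of positive measure, for some $\eta>0$. Translation is continuous in $L^1$. So for small $h>0$ there is a set $F$ of positive measure whose $2^K$ translates $F_J=F+h\sum_{j\in J}n_j$, $J\subseteq\{1,\dots,K\}$, all lie in $G_1$. After shrinking $F$ they are disjoint. The function $\sum_J(-1)^{|J|}\one_{F_J}$ has Lebesgue integral zero along every $i$-line. Dividing it by the $N(0,I_K)$ density gives a bounded nonzero function with all averages $E_i$ equal to zero. A small multiple can be added to or subtracted from $g$, which contradicts extremality. Hence $g$ is an indicator.

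Let $CR$ be the union of $\{\psi=1\}$ and the sets obtained in this way. Only the bound on power remains to be shown. On each cube, $\one_{CR}-\psi$ has integral zero under $\xi=0$. If $G$ meets the ball of radius $M$ about $\xi$, the likelihood ratio $dP_\xi/dP_0$ varies over $G$ by a factor of at most $1+\epsilon/2$. That cube therefore contributes at most $(\epsilon/2)P_\xi[G]$ to the absolute difference in power. All other cubes together contribute at most $\epsilon/2$. \hfill$\square$

\section{Proof of Theorem \ref{th:two}}\label{app:two}

Let $\mathcal{A}=\{\delta<\Tm\leq z\}$. By Lemmas \ref{lem:similar} and \ref{lem:pure} it suffices to solve (\ref{eq:fill}) with $0\leq x\leq\one_{\mathcal A}$. If $\rho_{12}=0$, take $x=\alpha/(1-\alpha)$ on $[-z,z]^2$ and $x=0$ elsewhere. Otherwise change the sign of $T_2$ if necessary, so that $\rho_{12}=-\rho$ with $0<\rho<1$.

All probabilities in this appendix are computed at $\mu=0$. Put
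\[
U=\frac{\rho T_1+T_2}{1+\rho},\qquad V=\frac{T_1+\rho T_2}{1+\rho}.
\]
Then $U$ is independent of $T_1$ and labels the $1$-lines, while $V$ is independent of $T_2$ and labels the $2$-lines. Also
\begin{equation}
V=\rho U+(1-\rho)T_1,\qquad U=\rho V+(1-\rho)T_2,\qquad T_2=(1+\rho)U-\rho T_1. \label{eq:UV}
\end{equation}
We need $E[x\mid U]=D(U)$ and $E[x\mid V]=D(V)$, where
\[
D(u)=P\left[\,|Z|>z,\ |(1+\rho)u-\rho Z|\leq z\,\right].
\]

\begin{enumerate}
\item \emph{Two properties of $D$.} Let $s_0=(1-\rho)z$ and write $\tilde u=(1+\rho)|u|$. If $\tilde u\geq s_0$, only one tail of $Z$ contributes, so
\begin{equation}
D(u)\leq\alpha/2\quad\text{if }\tilde u\geq s_0. \label{eq:onetail}
\end{equation}
We also claim that
\begin{equation}
D(U)\leq2D(V)\quad\text{if }|T_1|\leq z\text{ and }|T_2|\leq z. \label{eq:double}
\end{equation}
At such a point the values $u,v$ of $U,V$ lie in $[-z,z]$. On that interval
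\[
D(u)=F(s_0+\tilde u)+F((s_0-\tilde u)_+),\qquad F(s)=Q(z)-Q(z+s/\rho).
\]
The function $F$ is increasing and concave with $F(0)=0$, hence subadditive. So $D(v)\geq F(M)$ with $M=\max(2s_0,s_0+\tilde v)$. If $\tilde u\leq s_0$, then $D(u)\leq2F(2s_0)\leq2F(M)$. If not, (\ref{eq:UV}) gives $s_0+\tilde u\leq s_0+\tilde v+2s_0\leq2M$, so $D(u)\leq F(2M)\leq2F(M)$. This proves (\ref{eq:double}).

\item \emph{Reduction to an inequality for sets.} This is a symmetric form of the usual condition for a bounded density with given marginals \citep{Kellerer}. It suffices to find $x$ with $E[x\mid U=u]+E[x\mid V=u]=2D(u)$, because the average of $x(T_1,T_2)$ and $x(T_2,T_1)$ then solves the problem. The attainable left-hand sides form a convex weak$^*$ compact set. By separation it contains $2D$ if, for all integrable $h$,
\begin{equation}
2E[h(U)D(U)]\leq E[(h(U)+h(V))_+\one_{\mathcal A}]. \label{eq:dual}
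\end{equation}
Write $h=\int_0^\infty h_s\,ds$ with $h_s=\one\{h>s\}-\one\{h<-s\}$. Each $h_s(u)+h_s(v)$ is either zero or has the sign of $h(u)+h(v)$. Both sides of (\ref{eq:dual}) are thus integrals over $s$ of the same expressions for $h_s$. We may therefore take $h=\one_G-\one_H$ with $G$ and $H$ disjoint. By symmetry (\ref{eq:dual}) becomes
\[
E[D(U);U\in G]-P[\mathcal A,\ U\in G,\ V\notin H]\leq E[D(V);V\in H].
\]
Define $e(u)=\one_G(u)\left(D(u)-P[\mathcal A,V\notin H\mid U=u]\right)_+$. It is enough to prove
\begin{equation}
E[e(U)]\leq E[D(V);V\in H]. \label{eq:hall}
\end{equation}

\item \emph{Passing from $U$ to $V$.} Let $\epsilon=0.4\,\delta/\rho$, and note that $\phi(0)<0.4$. Put
\[
\mathcal B=\{U>0,\ -z\leq T_1<-\delta/\rho\}\cup\{U<0,\ \delta/\rho<T_1\leq z\}.
\]
By (\ref{eq:UV}), $\mathcal B\subseteq\mathcal A$. Moreover $P[\mathcal B\mid U]\geq(1-\alpha)/2-\epsilon$. If $e(u)>0$, then $P[\mathcal A,V\notin H\mid U=u]<\alpha$, and so
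\[
P[\mathcal B,V\in H\mid U=u]\geq b:=(1-3\alpha)/2-\epsilon>0.
\]
Hence $b\,E[e(U)]\leq E[e(U)\one_{\mathcal B};V\in H]$, and (\ref{eq:hall}) follows once we show
\begin{equation}
E[e(U)\one_{\mathcal B}\mid V=v]\leq b\,D(v). \label{eq:load}
\end{equation}

\item \emph{Proof of (\ref{eq:load}).} Fix $v$. The part of $\mathcal B$ with $|T_2|>z$ has conditional probability at most $D(v)$. On it $(1+\rho)|U|\geq s_0$, so by (\ref{eq:onetail}) it contributes at most $\alpha D(v)/2$.

Next take the part with $U>0$ and $|T_2|\leq z$. Let $\Gamma$ be the set of values in $G$ that $U$ takes there, and $\nu$ the law of $U$ given $V=v$. Let $u\leq u'$ be in $\Gamma$. Since $T_1<0$ on this part, (\ref{eq:UV}) gives $v\leq u$. Therefore
\[
0<\frac{u'-\rho u}{1-\rho}\leq\frac{u'-\rho v}{1-\rho}\leq z.
\]
The first fraction is the value of $T_1$ at the point $(U,V)=(u,u')$. The second is the value of $T_2$ at $(U,V)=(u',v)$. Consequently the density of $V$ at $u'$ given $U=u$ is at least the density of $\nu$ at $u'$.

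The point $(u,u')$ has $V\notin H$. It lies in $\mathcal A$ unless $0<T_1\leq\delta$ or $|T_2|\leq\delta$. Given $U=u$, these exceptions have probability at most $\phi(0)(\delta+2\delta/\rho)\leq3\epsilon$. With $d=\min(\alpha,2D(v))$ and (\ref{eq:double}) we obtain
\[
e(u)\leq\Big(d-\big(\nu(\Gamma\cap[u,\infty))-3\epsilon\big)_+\Big)_+,\qquad u\in\Gamma.
\]
Because $\nu$ has no atoms,
\[
\int_\Gamma e\,d\nu\leq\int_0^\infty(d-(s-3\epsilon)_+)_+\,ds=3\epsilon d+d^2/2\leq(6\epsilon+\alpha)D(v).
\]
The part with $U<0$ and $|T_2|\leq z$ obeys the same bound. The left side of (\ref{eq:load}) is thus at most $(5\alpha/2+12\epsilon)D(v)$. This is at most $bD(v)$ if $4\alpha+13\epsilon\leq1/2$, which holds because $13\epsilon=(5.2/11)(1-8\alpha)$. \hfill$\square$
\end{enumerate}

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Throughout, $R$ is fixed and $\alpha\to0$, so that $z\to\infty$ and $Q(z+s)=o(\alpha)$ for each fixed $s>0$. Terms $o(1)$ are uniform over lines. The letter $C$ denotes constants that depend only on $R$.

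\subsection{The Deficit}

\begin{lemma}\label{lem:geom}
Fix $L\geq1$. The following hold on every $i$-line.
\begin{enumerate}
\item[(a)] If the line has a point with $|T_i|\leq L$ and $|T_j|\leq L$ for some $j\neq i$, then $D_i=\alpha(1-o(1))$.
\item[(b)] If it has a point with $|T_j|\leq|T_i|\leq z$ and $|T_j|\leq z-1$ for some $j\neq i$, then $D_i\geq\alpha/3$ for small $\alpha$.
\item[(c)] $\alpha E_i\one\{|T_i|>L,\ |T_j|\leq\min(|T_i|,z)\text{ for some }j\neq i\}\leq(6Q(L)+o(1))D_i$.
\item[(d)] If $\rmin>0$ and $0<\delta\leq1$, then $E_i[D_*\one\{\Tm\leq\delta\}]\leq(2K\delta/\rmin+o(1))D_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:line}), $T_j$ changes at rate at most $\rmax$ along the line.

(a) For $z<|t|\leq z+1$ we have $|T_j|\leq L+\rmax(z+1+L)\leq z$ when $z$ is large. Hence $D_i\geq\alpha-2Q(z+1)$.

(b) Suppose $s=|T_j|\leq|T_i|\leq z$ at a point of the line. Move outward, on the same side of the base point, to $z<|t|\leq z+(1-\rmax)(z-s)$. There $|T_j|\leq s+\rmax(2-\rmax)(z-s)\leq z$. Therefore
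\begin{equation}
D_i\geq P[z<Z\leq z+(1-\rmax)(z-s)]. \label{eq:lower}
\end{equation}
If $s\leq z-1$, the right side is $(1/2-o(1))\alpha$.

(c) The part of the event with $|T_i|>z$ has probability at most $D_i$ and contributes at most $\alpha D_i$. Consider the part with $|T_i|\leq z$, assumed nonempty. If it has a point with $|T_i|\leq z-1$, then by (b) it contributes at most $2\alpha Q(L)\leq6Q(L)D_i$. Otherwise let $h\leq1$ be the supremum of $z-|T_i|$ over this part. Its probability is at most $2h\phi(z-1)$, while (\ref{eq:lower}) gives $D_i\geq(1-\rmax)h\phi(z+1)$. The contribution is at most $2\alpha e^{2z}D_i/(1-\rmax)=o(1)D_i$.

(d) Points with $N=i$ contribute at most $\delta D_i$. Points with $N\neq i$ have probability at most $(K-1)\delta/\rmin$, and $D_*\leq\alpha$. If one of them has $|T_i|\leq L$, then $\alpha\leq2D_i$ by (a). Those with $|T_i|>L$ are covered by (c). The total is at most $(2K\delta/\rmin+6Q(L)+o(1))D_i$, and $L$ is arbitrary.
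\end{proof}

\subsection{Exact Correction}

We first match the line averages without weights. The proof divides power functions by linear factors, in the spirit of \citet{Wijsman} and \citet{Linnik}, using the bounded solution of the equation of \citet{Stein}.

\begin{lemma}\label{lem:extend}
For every bounded $f$ there are functions $c_1,\dots,c_K$, with $c_i=0$ where $|T_i|>1$, such that $\|c_i\|_\infty\leq C\max_j\|E_jf\|_\infty$ and $E_j(c_1+\dots+c_K)=E_jf$ for all $j$.
\end{lemma}

\begin{proof}
For a bounded function $g$ on a Euclidean space, let $\hat g(\xi)$ be its expectation under $N(\xi,I)$. Suppose $\hat g$ vanishes on $n^\perp$ for a unit vector $n$. By completeness $\int g(a+tn)\phi(t)\,dt=0$ for $a\in n^\perp$. Define
\[
h(a+tn)=\frac1{\phi(t)}\int_t^\infty g(a+sn)\phi(s)\,ds=-\frac1{\phi(t)}\int_{-\infty}^tg(a+sn)\phi(s)\,ds.
\]
Using the first form for $t\geq0$ and the second for $t<0$ gives $\|h\|_\infty\leq\sqrt{\pi/2}\,\|g\|_\infty$. Integration by parts gives $\hat g(\xi)=(n'\xi)\hat h(\xi)$.

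Fix a smooth function $\omega$ supported in $[-1,1]$ with $\int\omega\phi=1$. Put $\omega_k=(t-d/dt)^k\omega$, so that $\hat\omega_k(u)=u^k\hat\omega(u)$.

We construct the $c_i$ in turn. Let $I=\{1,\dots,i-1\}$ and suppose that $f_i=f-\sum_{j\in I}c_j$ satisfies $E_jf_i=0$ for $j\in I$. Let $g=E_if_i$, a function on $S_i$. On $S_i$ we have $\hat g=\hat f_i$, and this vanishes on the distinct hyperplanes $S_i\cap S_j$ of $S_i$, $j\in I$. After division by one linear factor, the quotient still vanishes on the other hyperplanes by continuity. So for each $J\subseteq I$ there is a function $g_J$ on $S_i$ with
\[
\|g_J\|_\infty\leq C\|g\|_\infty,\qquad\hat g(b)=\hat g_J(b)\prod_{j\in J}n_j'b,\quad b\in S_i.
\]
Set
\[
c_i(a+tn_i)=\sum_{J\subseteq I}\Big(\prod_{j\in J}\rho_{ij}\Big)g_J(a)\,\omega_{|J|}(t).
\]
Since $\hat g_J(b)=\hat g_I(b)\prod_{j\in I\setminus J}n_j'b$, we find for $\xi=b+un_i$ that
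\[
\hat c_i(\xi)=\hat g_I(b)\,\hat\omega(u)\prod_{j\in I}(n_j'b+\rho_{ij}u)=\hat g_I(b)\,\hat\omega(u)\prod_{j\in I}n_j'\xi.
\]
This vanishes on $S_j$ for $j\in I$ and equals $\hat f_i$ on $S_i$. By completeness $E_j(f_i-c_i)=0$ for $j\leq i$. The norm bound follows by induction from $\|g\|_\infty\leq\|E_if\|_\infty+\sum_{j\in I}\|c_j\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:correct}]
We may assume $\|f\|_D=1$. Lemma \ref{lem:extend} then gives functions with $|c_i|\leq C\alpha$. Fix $L_0\geq2$. Call an $i$-line \emph{near} if $|n_j'a|\leq L_0$ for some $j\neq i$, and \emph{far} otherwise. Put
\[
\tilde c_i=c_i\ \text{ on near $i$-lines},\qquad\tilde c_i=(E_if)\,\omega(T_i)\ \text{ on far $i$-lines},\qquad\tilde c=\sum_i\tilde c_i.
\]
Consider a point with $|T_i|\leq1$. If its $i$-line is near, two statistics are at most $L_0+1$ in absolute value, so $D_*\geq\alpha/2$ by Lemma \ref{lem:geom}(a). If its $i$-line is far, then $N=i$ and $|\tilde c_i|\leq CD_i=CD_*$. Hence, for small $\alpha$,
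\[
|\tilde c|\leq CD_*\one\{\Tm\leq1\}.
\]

The residual $E_i(\tilde c-f)$ equals $\sum_{j\neq i}E_i(\tilde c_j-c_j)$ on a near $i$-line and $\sum_{j\neq i}E_i\tilde c_j$ on a far one. In both cases the $j$th integrand is bounded by $C\alpha$. By (\ref{eq:line}) it vanishes unless $|T_j|\leq1$ and $|T_i|>L_0-1$. Lemma \ref{lem:geom}(c) therefore gives
\[
\|\tilde c-f\|_D\leq CQ(L_0-1)+o(1),
\]
where $C$ does not depend on $L_0$ and the $o(1)$ term does not depend on $f$. Choose $L_0$ so that this is at most $1/4$ for small $\alpha$.

If $\rmin>0$, use Lemma \ref{lem:geom}(d) to choose $\delta_1\in(0,1)$ with $\|\tilde c\,\one\{\Tm\leq\delta_1\}\|_D\leq1/4$ for small $\alpha$. If $\rmin=0$, put $\delta_1=0$. Then $c^{(1)}=\tilde c\,\one\{\Tm>\delta_1\}$ satisfies $\|f-c^{(1)}\|_D\leq1/2$. Apply the same step to $f-c^{(1)}$ and continue. The $k$th correction obeys
\[
|c^{(k)}|\leq2^{1-k}CD_*\one\{\delta_1<\Tm\leq1\},
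\]
and the residual after $k$ steps has $\|\cdot\|_D\leq2^{-k}$. The uniformly convergent sum $c=\sum_kc^{(k)}$ has the required properties.
\end{proof}

\subsection{The Test}

Recall that $\kappa=(1-\rmax)/(1+\rmax)$. Fix $0<\eta<\kappa/2$ and $L\geq1$.

\begin{enumerate}
\item \emph{A starting function.} On each $i$-line let $q^\pm=E_i[\one_{LR}\one\{\pm T_i>z\}]$ and $\Delta=|q^+-q^-|$. Since $q^\pm\leq\alpha/2$ and $D_i=\alpha-q^+-q^-$, we have $\Delta\leq D_i$. Put $B_i=(1-\eta)\Delta$ if $\Delta\geq\eta\alpha$, and $B_i=0$ otherwise. Then
\begin{equation}
D_i-B_i\geq\eta D_i,\qquad0\leq\Delta-B_i\leq\eta\alpha. \label{eq:B}
\end{equation}
Let $I_z=[(\kappa-\eta)z,(\kappa-\eta)z+1]$ and $p=P[Z\in I_z]$. As $\log p=-(\kappa-\eta)^2z^2/2+O(z)$, both $\alpha/p$ and $Q(\kappa z-2)/p$ tend to $0$.

Let $b_i=B_i/p$ on the segment of the line where $|T_i|\in I_z$ and $T_i$ has the sign of the tail with the smaller $q^\pm$. Let $b_i=0$ elsewhere, so that $E_ib_i=B_i$. If $B_i>0$, one tail has LR mass at least $\eta\alpha>Q(z+1)$. The line then contains a point of $CR_{LR}$ with $|T_i|\leq z+1$. By (\ref{eq:line}), wherever $b_i>0$,
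\begin{equation}
|T_j|\geq z-\rmax((1+\kappa)z+2)\geq\kappa z-2\quad\text{for all }j\neq i. \label{eq:bump}
\end{equation}
Let $B_*$ be the value of $B_N$ on the $N$-line through the point. Define
\[
y=(D_*-B_*)\one\{\Tm\leq L\}+4D_*\one\{L<\Tm\leq z\},\qquad x_0=y+\sum_ib_i.
\]
For small $\alpha$ the function $x_0\geq0$ vanishes on $CR_{LR}$, and $\|x_0\|_\infty\to0$.

\item \emph{The relative error is small.} We show that
\begin{equation}
|E_ix_0-D_i|\leq(32Q(L)+o(1))D_i. \label{eq:err}
\end{equation}
First take a point of the $i$-line with $|T_i|\leq L$. If $N=i$, then $y=D_i-B_i$. If $N=j\neq i$, Lemma \ref{lem:geom}(a) shows that $D_i$ and $D_j$ are both $\alpha(1-o(1))$, so $B_i=B_j=0$. In either case $y=D_i-B_i+o(1)D_i$.

Among points with $|T_i|>L$, those with $N=i$ contribute at most $8Q(L)D_i$ to $E_iy$. Those with $N\neq i$ contribute at most $(24Q(L)+o(1))D_i$, by Lemma \ref{lem:geom}(c).

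Finally consider $b_j\leq\alpha/p$ with $j\neq i$. Points with $|T_i|>z$ contribute at most $(\alpha/p)D_i$ to $E_ib_j$. If $b_j>0$ at some point with $|T_i|\leq z$, then (\ref{eq:bump}) and Lemma \ref{lem:geom}(b) give $D_i\geq\alpha/3$. By (\ref{eq:bump}) such points contribute at most $2(\alpha/p)Q(\kappa z-2)=o(\alpha)$. Thus $E_ib_j=o(1)D_i$. Adding $E_ib_i=B_i$ proves (\ref{eq:err}).

\item \emph{Exact similarity.} Take $0\leq\delta\leq\min(\delta_1,\eta)$, with $\delta>0$ if $\rmin>0$. Put $x_1=x_0\one\{\Tm>\delta\}$ and $f=\alpha-\one_{LR}-x_1$. We have $0\leq x_0-x_1\leq D_*\one\{\Tm\leq\delta\}$. By (\ref{eq:err}) and Lemma \ref{lem:geom}(d), we can choose $L$ large and $\delta$ small so that $\|f\|_D\leq\eta^2/C_1$ for all small $\alpha$.

Let $c$ be the correction from Lemma \ref{lem:correct}. By (\ref{eq:B}), $|c|\leq\eta x_1$. Hence
\[
\psi=\one_{LR}+x_1+c
\]
takes values in $[0,1]$ for small $\alpha$. It equals $1$ on $CR_{LR}$, vanishes where $\Tm\leq\delta$, and satisfies $E_i\psi=\alpha$ for all $i$. Since $P_\mu[\Tm\leq\delta]\leq K\delta$,
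\begin{equation}
\pi_\psi(\mu)\geq(1-\eta)E_\mu[\one_{LR}+x_0]-K\eta\alpha. \label{eq:pw}
\end{equation}

\item \emph{Power.} Let $\Lambda_\eta=\Lambda((\kappa-2\eta)/(1+\eta))\leq1$. We claim that
\begin{equation}
\liminf_{\alpha\to0}\ \inf_\mu\ \alpha^{-1}E_\mu[\one_{LR}+x_0]\geq(1-\eta)\Lambda_\eta. \label{eq:claim}
\end{equation}
It suffices to consider sequences of pairs $(\alpha,\mu)$ along which each $|\mu_i|$ is either bounded or tends to infinity.

\begin{enumerate}
\item \emph{At least two means are bounded.} Two statistics are then bounded in probability. By Lemma \ref{lem:geom}(a), applied with arbitrarily large constants, $y\geq\alpha(1-o_p(1))$. So $E_\mu y\geq\alpha(1-o(1))$.

\item \emph{Only $\mu_i$ is bounded.} Suppose $\mu_i\geq0$, the other sign being symmetric, and put $\lambda=\mu_iz$. With probability tending to one, $N=i$ and $|T_i|\leq z$. Thus
\[
E_\mu y\geq E_\mu[D_i-B_i]-o(\alpha).
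\]
Let $q=\min(q^+,q^-)$. On each $i$-line the measure $(\one_{LR}+b_i)\phi(t)\,dt$ has mass at least $q+B_i$ on $t\geq(\kappa-\eta)z$, and at least $q+B_i-o(\alpha)$ on $-z-1\leq t\leq0$. For large $z$ the likelihood ratio $\exp(\mu_it-\mu_i^2/2)$ is at least $e^{(\kappa-2\eta)\lambda}$ on the first set and at least $e^{-(1+\eta)\lambda}$ on the second. By (\ref{eq:Lambda}),
\[
E_\mu[\one_{LR}+b_i]\geq2\Lambda_\eta E_\mu[q+B_i]-o(\alpha).
\]
By (\ref{eq:B}), $D_i-B_i+2(q+B_i)=\alpha-\Delta+B_i\geq(1-\eta)\alpha$. Adding the last two displays gives the bound in (\ref{eq:claim}).

\item \emph{No mean is bounded.} We may assume $P_\mu[CR_{LR}]\leq\alpha$. Let $F_i$ be the event that $|T_i|\leq z$ and the $i$-line through $W$ has $D_i<\alpha/4$. On such a line both $q^+$ and $q^-$ exceed $\alpha/4$. Comparing likelihood ratios on $[-z,z]$ with those on the tail that has the sign of $\mu_i$ gives
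\[
P_\mu[F_i]\leq\frac4\alpha P_\mu[CR_{LR}]\int_{-z}^ze^{-|\mu_i|(z-t)}\phi(t)\,dt\to0.
\]
Also $P_\mu[\Tm\leq L]\to0$. Outside these $K+1$ events $\one_{LR}+y\geq\alpha$, so its expectation is at least $\alpha(1-o(1))$.
\end{enumerate}

\item \emph{Removing randomization.} As $\eta\to0$, $\Lambda_\eta\to\gamma(\rmax)$ by (\ref{eq:Lambda}). By (\ref{eq:pw}) and (\ref{eq:claim}), a small enough $\eta$ gives $\inf_\mu\pi_\psi(\mu)\geq(\gamma(\rmax)-\epsilon/2)\alpha$ for all small $\alpha$. Apply Lemma \ref{lem:pure} with tolerance $\epsilon\alpha/2$, and then Lemma \ref{lem:similar}. \hfill$\square$
\end{enumerate}

\section{Proof of Theorem \ref{th:bias}}\label{app:bias}

The lower bound in (b) is Theorem \ref{th:main}, and the upper bound is trivial if $\rmax=0$. So let $\rho=\rmax>0$, and number the statistics so that $|\rho_{12}|=\rho$. Write $s=\sqrt{1-\rho^2}$.

\subsection{Reduction to Two Statistics}

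If $K>2$, choose $v$ orthogonal to $n_1$ and $n_2$ with $n_k'v\neq0$ for all $k\geq3$. This is possible because $R$ is nonsingular. Given $\psi\in\Psi_\alpha$, integrate out the component of $W$ orthogonal to $n_1$ and $n_2$, giving that component mean $Mv$. The result is a test based on $(T_1,T_2)$.

Take a weak$^*$ limit of these tests along a sequence $M\to\infty$. Their power functions converge pointwise, while $|\mu_k|\to\infty$ for $k\geq3$. The limit therefore has level $\alpha$ for $\mu_1\mu_2=0$, dominates the LR test of that hypothesis, and has minimum power at least that of $\psi$. It is thus enough to treat $K=2$, with either sign of $\rho_{12}$.

\subsection{Part (a)}

Let $\rho_{12}=\rho$ and suppose that $\psi\in\Psi_\alpha$ is unbiased. At every $\xi\in S_i$ its power equals $\alpha$ and has a minimum. So $E_\xi\psi=\alpha$ and $E_\xi[\psi T_i]=0$. The test $\psi_i=\one\{|T_i|>z\}$ satisfies the same two equations.

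The convex function $k(t)=e^t-\cosh z-(t/z)\sinh z$ is negative for $|t|<z$ and positive for $|t|>z$. Hence, for $\xi\in S_i$ and $j\neq i$,
\begin{equation}
E_\xi\big[|\psi_i-\psi|\,|k(T_i)|\big]=e^{1/2}E_{\xi+n_i}[\psi_i-\psi]\leq e^{1/2}P_{\xi+n_i}[|T_j|\leq z]. \label{eq:gap}
\end{equation}
The last step uses domination of the LR test.

Let $Y=(T_1-\rho T_2)/s$, which has unit variance and is independent of $T_2$. With $h=\min(\rho/2,z)$ consider the rectangles
\[
G_m=\{z-h\leq T_2\leq z-h/2,\ |Y+\rho m/s|\leq1\},\qquad m\to\infty.
\]
Each has area $h$ in the coordinates $(T_2,Y)$.

First apply (\ref{eq:gap}) with $i=1$ and $\mu=(0,m)$. The right side is at most $e^{1/2}Q(m+\rho-z)$. On $G_m$ we have $T_1\to-\infty$ uniformly, so $\psi_1=1$ and $k(T_1)\geq1$ for large $m$. The density on $G_m$ is at least $\phi(1)\phi(m+h-z)$. Since $h<\rho$, the Lebesgue integral of $1-\psi$ over $G_m$ tends to $0$.

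Next apply (\ref{eq:gap}) with $i=2$ and $\mu=(-\rho m,0)$. The right side tends to $0$. On $G_m$ we have $\psi_2=0$, and both $|k(T_2)|$ and the density are bounded away from zero. So the integral of $\psi$ over $G_m$ also tends to $0$. But the two integrals add up to $h>0$, a contradiction. \hfill$\square$

\subsection{Upper Bound in Part (b)}

Now let $\rho_{12}=-\rho$, and take any sequence $\alpha\to0$ with tests $\psi\in\Psi_\alpha$. Fix $k\in(\kappa,1)$ and put $m=(1+\rho)kz$. At the null point $\mu^0=(0,m)$ we can write $T_2=m-\rho T_1+sY$, with $T_1$ and $Y$ independent standard normal. Define a measure of mass at most $1$ by
\[
\nu_\alpha(G)=\alpha^{-1}E_{\mu^0}[\psi;\ T_1/z\in G].
\]
For fixed real $\lambda$ let $\mu^\lambda=\mu^0+(\lambda/z)(1,-\rho)$. This shifts $T_1$ and leaves the law of $Y$ unchanged, so
\begin{equation}
\alpha^{-1}\pi_\psi(\mu^\lambda)=e^{-\lambda^2/(2z^2)}\int e^{\lambda u}\,d\nu_\alpha(u). \label{eq:laplace}
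\end{equation}

\begin{enumerate}
\item For each $\eta>0$ we have $E[e^{\lambda Z/z};|Z|>(1+\eta)z]=o(\alpha)$. Along a subsequence, $\nu_\alpha$ therefore converges weakly to a measure $\nu$ on $[-1,1]$, and (\ref{eq:laplace}) converges to $\int e^{\lambda u}\,d\nu$ for every $\lambda$.

\item The level condition confines $\nu$ to $[-1,k]$. Shifting the mean of $Y$ by $M>0$ leads to another null point, so $E_{\mu^0}[\psi;Y>M]\leq\alpha e^{-M^2/2}$. If $T_1\geq(k+\eta)z$ and $Y\leq\eta z/2$, then
\[
T_2-T_1=(1+\rho)(kz-T_1)+sY\leq-\eta z/2.
\]
The likelihood ratio of $\mu^0$ to the null point $(m,0)$ is $\exp(kz(T_2-T_1))$. Using the level condition at that point as well gives
\[
\nu_\alpha([k+\eta,\infty))\leq e^{-\eta^2z^2/8}+e^{-k\eta z^2/2}\to0.
\]

\item Domination forces an atom at $-1$. The region $CR_{LR}$ contains $\{T_1<-z,\ m+\rho z+sY>z\}$. The condition on $Y$ has probability tending to one because $k>\kappa$. So for $\lambda>0$,
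\[
\pi_\psi(\mu^{-\lambda})\geq(1-o(1))Q(z-\lambda/z)=(e^\lambda/2+o(1))\alpha.
\]
Hence $\int e^{-\lambda(u+1)}\,d\nu\geq1/2$. Letting $\lambda\to\infty$ shows that $\nu(\{-1\})\geq1/2$.
\end{enumerate}

Steps 2 and 3 give $\int e^{\lambda u}\,d\nu\leq(e^{-\lambda}+e^{k\lambda})/2$ for all $\lambda\geq0$. Since the sequence was arbitrary, (\ref{eq:laplace}) yields
\[
\limsup_{\alpha\to0}\ \alpha^{-1}\sup_{\psi\in\Psi_\alpha}\inf_\mu\pi_\psi(\mu)\leq\Lambda(k).
\]
Let $k\downarrow\kappa$ and use (\ref{eq:Lambda}). \hfill$\square$

\end{appendices}

\end{document}
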